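# Sublinear Spectral Approximation of Slowly Decaying Kernels over Arbitrary Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract**

A kernel graph joins every two of $n$ points by an edge whose weight decays with their distance. For Euclidean points and smooth kernels, Quanrud (SODA 2021) builds a spectral sparsifier in nearly linear time. When the distances form an arbitrary metric given by an oracle, sparsification takes $\Omega(n^2)$ queries. We show that the bottom of the spectrum of the unnormalized Laplacian remains accessible, provided that the kernel decays no faster than $1/d^t$ for some fixed $t<3$.

For such kernels we build a sparse graph in $\tilde O(nk/\epsilon+n/\epsilon^{O(1)})$ randomized time and queries. It is a $(1\pm\epsilon)$-spectral approximation once both spectra are capped at the $k$th smallest eigenvalue, and it approximates the effective resistances among $k$ prescribed points. For fixed $\epsilon$, we also count the eigenvalues below any given threshold with $\tilde O(n)$ expected queries, up to $1\pm\epsilon$ in both the count and the threshold. These bounds do not depend on dimension, spread or bandwidth. The capped approximation needs $\Omega(nk)$ queries for $k\ge3$. The exponent $3$ cannot be raised: for every $t>3$, approximating the Fiedler vector for the kernel $1/d^t$ takes $\Omega(n^{2-1/(t-2)})$ queries.

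## 1 Introduction

Spectral methods for data analysis begin with a complete graph in which nearby points are joined by heavy edges. They then use little of that graph: a few low eigenvectors, or the electrical behavior of a few labeled points. Writing the graph down takes $\Theta(n^2)$ distance computations.

Quanrud [16] avoids this cost in two settings. In one, the metric is arbitrary and the weights are the distances themselves. In the other, the weights decay with distance and the points are Euclidean. We study the remaining combination, decaying weights over an arbitrary metric. It is the setting for spectral clustering of strings under edit distance, or of distributions under transport distance.

### 1.1 Metrics

The input is a set $V$ of $n$ points and an oracle for a metric $d$ on $V$. Following Indyk [10], an algorithm is called sublinear if it is much faster than $n^2$. In this model, $\tilde O(n)$ queries estimate the weight of a minimum spanning tree [7] and the cost of uniform facility location [3]. A constant-factor $k$-median solution takes $\tilde\Theta(nk)$ queries [15]. The graph with weights $d(u,v)$ can be sparsified with $\tilde O(n/\epsilon^2)$ queries [16].

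### 1.2 Kernels

A kernel $\kappa:(0,\infty)\to(0,\infty)$ has **decay at most $t$** if $\kappa(x)$ is nonincreasing and $x^t\kappa(x)$ is nondecreasing. This is Condition 4.3 of [16]. Examples with $t<3$ are $1/x$, $1/x^2$, and $(1+x^2/h^2)^{-a}$ for $0<a<3/2$ and any bandwidth $h$. The Gaussian is not an example.

The **kernel graph** has weights $\kappa(d(u,v))$. We write $L$ for its unnormalized Laplacian and $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ for the eigenvalues of $L$.

The fast algorithms for smooth kernels [1, 2, 16] use projections or hashing, and so need coordinates. Bakshi, Indyk, Kacham, Silwal and Zhou [4] reduce sparsification and spectrum estimation to density queries, at a cost polynomial in the inverse of the smallest kernel value.

With only an oracle there is a basic obstacle. One very close pair can carry almost all of the weight, and finding it takes $\Omega(n^2)$ queries. Thus even the total weight cannot be estimated in sublinear time. To our knowledge, no sublinear relative-error algorithm was known even for $\lambda_2$ and the kernel $1/d$.

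### 1.3 Algorithms and results

Write $A\approx_\epsilon B$ if $(1-\epsilon)B\preceq A\preceq(1+\epsilon)B$. The matrix $\min(A,\lambda)$ is obtained from $A$ by lowering every eigenvalue above $\lambda$ to $\lambda$. The Schur complement of $L$ onto $T\subseteq V$ is denoted $\mathrm{Sc}(L,T)$. Throughout, $\epsilon\in(0,1/2]$, constants and exponents $O(1)$ depend only on $t$, and $\tilde O$ hides powers of $\log n$.

#### 1.3.1 The bottom of the spectrum

**Theorem 1.1.** *Fix $t<3$ and a kernel with decay at most $t$. Given a metric oracle, an integer $2\le k\le n$, and a set $T$ of at most $k$ points, one can compute a graph $H$ on $V$ with $\tilde O(n/\epsilon^{O(1)})$ edges, using $\tilde O(nk/\epsilon+n/\epsilon^{O(1)})$ time and queries, such that with high probability:*

*(i) $L_H\preceq(1+\epsilon)L$;*

*(ii) $\min(L_H,\lambda_k)\approx_\epsilon\min(L,\lambda_k)$;*

*(iii) $\mathrm{Sc}(L_H,T)\approx_\epsilon \mathrm{Sc}(L,T)$.*

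For $k=n$ this is ordinary spectral sparsification. For small $k$ the algorithm may miss nearly all of the edge weight, so we must show that the missed edges do not matter.

Section 2 reduces to the kernel $d^{-t}$ with $2\le t<3$. For $s:V\to\mathbb R_{\ge0}$, let $L_s$ be the Laplacian with the **blurred** weights $(d(u,v)+s_u+s_v)^{-t}$. Define the **radius** $r_u(\lambda)>0$ by
$$\sum_{v\in V}\big(d(u,v)+r_u(\lambda)\big)^{-t}=\lambda .$$

**Theorem 1.2.** *Let the kernel be $d^{-t}$ with $2\le t<3$. There is $\delta=\epsilon^{O(1)}$ such that the following hold in every finite metric.*

*(a) If $T\ne\emptyset$ and $s_u\le\delta\, d(u,T)$ for all $u$, then $\mathrm{Sc}(L_s,T)\approx_\epsilon\mathrm{Sc}(L,T)$.*

*(b) If $\lambda>0$ and $s_u\le\delta\, r_u(\lambda)$ for all $u$, then $\min(L_s,\lambda)\approx_\epsilon\min(L,\lambda)$.*

The proof shows that the entire loss from blurring by $s$ is at most a constant times the further loss from doubling $s$, up to a small error. Halving the blur therefore reduces the loss by a constant factor.

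The algorithm picks $\tilde O(k/\epsilon)$ landmarks and blurs each point in proportion to its distance from them. The blurred graph can then be sparsified by sampling.

#### 1.3.2 Counting eigenvalues

Let $N(\lambda)$ be the number of eigenvalues of $L$ less than $\lambda$. If eigenvectors are not needed and the index may be approximate, the factor $k$ disappears.

**Theorem 1.3.** *Fix $t<3$ and a kernel with decay at most $t$. Given a metric oracle and $\lambda>0$, one can compute $\tilde N$ in $2^{\mathrm{poly}(1/\epsilon)}\tilde O(n)$ expected time and queries such that, with high probability,*
$$N((1-\epsilon)\lambda)\le\tilde N\le(1+\epsilon)\,N((1+\epsilon)\lambda).$$

Let $\Phi$ be the ratio of the largest to the smallest distance. Running this algorithm at $O(\log(2\Phi)/\epsilon)$ thresholds describes the whole spectrum. For every $j\ge2$ it gives a number between $(1-O(\epsilon))\lambda_{\lceil j/(1+\epsilon)\rceil}$ and $(1+O(\epsilon))\lambda_j$.

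#### 1.3.3 Lower bounds

**Theorem 1.4.** *Let the kernel be $d^{-t}$, and consider algorithms that succeed with probability $2/3$ on every metric.*

*(a) For every $t>0$ and $3\le k\le n$, guarantee (ii) with $\epsilon=1/2$ requires $\Omega(nk)$ queries.*

*(b) For every fixed $t>3$, finding a vector within distance $1/10$ of a unit eigenvector for $\lambda_2$ requires $\Omega(n^{2-1/(t-2)})$ queries, even when $\lambda_3\ge2\lambda_2$.*

For $t<3$, Theorem 1.1 solves the problem in (b) with $\tilde O(n)$ queries. The threshold is the exponent above which a walk on the integers with jump rates $|x|^{-t}$ has finite variance. Beyond it, a thin chain of points conducts mainly through its shortest edges.

We leave $t=3$ open. We also do not determine the range of $t$ in which eigenvalues alone can be approximated with $\tilde O(n)$ queries. Our exponents of $1/\epsilon$ are large, and they grow as $t\to3$.

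### 1.4 Applications

Under the assumptions of Theorem 1.1, the first $k$ eigenvalues of $H$ are within $1\pm\epsilon$ of the true ones. No spectral gap is needed.

If $\lambda_{k-1}\le(1-\gamma)\lambda_k$, apply the Davis–Kahan theorem [5] to (ii). The projections onto the first $k-1$ eigenvectors of $L$ and of $L_H$ then differ by $O(\epsilon/\gamma)$ in operator norm. Unnormalized spectral embedding and clustering can therefore be run on $H$.

By (iii), effective resistances within $T$ are preserved up to $1\pm O(\epsilon)$. Label propagation is approximated as well. If $z$ and $\tilde z$ are the harmonic extensions of values on $T$ in the kernel graph and in $H$, then (i) and (iii) give
$$\langle z-\tilde z,L_H(z-\tilde z)\rangle=\langle z,L_Hz\rangle-\langle\tilde z,L_H\tilde z\rangle\le2\epsilon\langle z,Lz\rangle .$$

### 1.5 Additional related work

Landmarks are widely used for spectral clustering through the Nyström method [9]. Convergence of sampled Laplacians for bounded kernels is studied by von Luxburg, Belkin and Bousquet [13], and recently by Divol [8]. The former identify the range of the degrees as the obstacle to stable eigenvectors, and the blurred degrees play that role here. Cohen-Steiner, Kong, Sohler and Valiant [6] estimate normalized spectra in earth mover distance. That guarantee gives no relative accuracy for the few lowest eigenvalues.

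Several tools are borrowed.

- The halving argument is Widman's hole-filling technique [19].
- The covering argument in Lemma 3.1 is a form of Cartan's lemma [12].
- The splitting in Section 3.3 follows the Birman–Schwinger principle [17].
- Bounding eigenvalues by disjointly supported test functions is classical; see [11].
- The radii resemble those of Mettu and Plaxton [14], and we find landmarks by their successive sampling [15].
- Sampling by inverse rank and bounding resistances by two-edge paths come from [16].
- Section 5 uses walks as in [6] and adaptive sample sizes as in [3].

### 1.6 Organization

Section 2 fixes notation. Section 3 proves Theorem 1.2. Sections 4, 5 and 6 prove Theorems 1.1, 1.3 and 1.4, respectively. Section 6 can be read on its own.

## 2 Preliminaries

Write $A[z]=\langle z,Az\rangle$, so that $\mathrm{Sc}(L,T)[x]=\min\{L[z]:z|_T=x\}$. Balls $B(u,r)\subseteq V$ are closed. The symbols $\lesssim$ and $\asymp$ hide factors that depend only on $t$, and in particular not on $\epsilon$. The letter $P$ denotes a factor $(1/\epsilon)^{O(1)}$ that may change from line to line.

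Arithmetic on reals, powers and kernel evaluations have unit cost. High probability means $1-1/\mathrm{poly}(n)$. We prove errors $O(\epsilon)$ for small $\epsilon$, and leave the rescaling implicit.

**Reduction to a pure power.** Decay at most $t$ implies decay at most any larger exponent, so we may take $2\le t<3$. The function $f=\kappa^{-1/t}$ is nondecreasing and $f(x)/x$ is nonincreasing, so $f$ is subadditive. Hence $f\circ d$, with zero diagonal, is a metric, and the weights are its $(-t)$th powers. Until Section 6 the kernel is $d^{-t}$ with $2\le t<3$.

**Blurs.** For $s\ge0$ put
$$D_s(u,v)=d(u,v)+s_u+s_v,\qquad w_s=D_s^{-t},\qquad \deg_s(u)=\sum_{v\in V}w_s(u,v).$$
The degree includes the loop $v=u$ and is used only when $s_u>0$. Loops do not affect $L_s$. We have $L_0=L$, and $s\le s'$ implies $L_{s'}\preceq L_s$. We call $s$ a **blur** if $|s_u-s_v|\le d(u,v)$ for all $u,v$.

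**Radii.** Let $F(u,r)=\sum_v(d(u,v)+r)^{-t}$. This is decreasing in $r$, and $F(u,r_u(\lambda))=\lambda$. Since $F(u',r+d(u,u'))\le F(u,r)$, the function $r(\lambda)$ is a blur. Since $F(u,ar)\ge a^{-t}F(u,r)$ for $a\ge1$,
$$r(\mu)\ge(\lambda/\mu)^{1/t}\,r(\lambda)\qquad\text{for }\mu\le\lambda. \tag{1}$$
For $\sigma=(\epsilon/6)\,r(\lambda)$, the ratio $D_\sigma(u,v)/(d(u,v)+r_u(\lambda))$ lies in $[\epsilon/6,\,1+\epsilon/6]$. Hence
$$(1-\epsilon/2)\lambda\le\deg_\sigma(u)\le P\lambda. \tag{2}$$

**Lemma 2.1** ([18]; see also [16, Lemma 2.1]). *In a weighted graph, suppose that one trial returns at most one edge, and returns $e$ with probability $\pi_e\ge w_eR_e/\Gamma$. Here $w_e$ is the weight and $R_e$ is the effective resistance. Make $m=\Theta(\Gamma\log(n)/\epsilon^2)$ independent trials, and add each returned edge with weight $w_e/(m\pi_e)$. With high probability the result is a $(1\pm\epsilon)$-spectral approximation.*

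Capping is not operator monotone, so we need the following stability bound. The matrix $\max(X,a)$ is defined analogously to $\min(X,a)$.

**Lemma 2.2.** *Let $X,Y\succeq0$, $a>0$ and $\gamma\le1/2$. If $X+aI\approx_\gamma Y+aI$, then $\max(X,a)\approx_{O(\sqrt\gamma)}\max(Y,a)$.*

*Proof.* Scale so that $a=1$. Let $S_X=2(X+I)^{-1}-I$, and define $S_Y$ likewise. Both have norm at most $1$, and $\|S_X-S_Y\|=O(\gamma)$.

For $A,B\succeq0$ we have $\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}$ [5, Theorem X.1.1]. Applying this to $S_X^2$ and $S_Y^2$ shows that the positive parts $U=(S+|S|)/2$ satisfy $\|U_X-U_Y\|=O(\sqrt\gamma)$.

Checking on scalars gives $\max(X,1)=X+2I-2(I+U_X)^{-1}$. Thus $\max(X,1)-\max(Y,1)$ equals $X-Y$ plus a matrix of norm $O(\sqrt\gamma)$. The lemma follows because $I\preceq Y+I\preceq2\max(Y,1)$. ■

Apply the lemma to inverses on $\mathbf 1^\perp$. For connected graphs it shows that $L_G\approx_\gamma L_{G'}$ implies $\min(L_G,\lambda)\approx_{O(\sqrt\gamma)}\min(L_{G'},\lambda)$.

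## 3 Blurring

We first show how to turn a vector with small blurred energy into one with small true energy. We then apply this construction to terminals and to eigenvectors.

### 3.1 Smoothing a vector

Fix a blur $s$. Write $w=w_s$, $D=D_s$, $\beta=w_s-w_{2s}$ and $V_+=\{u:s_u>0\}$. For $u\in V_+$ and $z\in\mathbb R^V$, define
$$\Delta(u)=\sum_v\beta(u,v)=\deg_s(u)-\deg_{2s}(u),\qquad \mathrm{osc}_u(z)=\max_{v\in B(u,s_u/2)}|z_v-z_u| .$$
Sums involving these quantities run over $V_+$.

If $u'\in B(u,s_u/2)$, then $s_{u'}\asymp s_u$ and $|D(u',v)-D(u,v)|\le2d(u,u')\le s_u$. In particular $D(u',v)\asymp D(u,v)$. The mean value theorem gives
$$\beta(u,v)\asymp\frac{s_u+s_v}{D(u,v)^{t+1}},\qquad |w(u',v)-w(u,v)|\lesssim w(u,v)\frac{d(u,u')}{D(u,v)}\lesssim\beta(u,v). \tag{3}$$
Consequently
$$\Delta(u')\asymp\Delta(u),\qquad |B(u,s_u)|\lesssim s_u^t\,\Delta(u). \tag{4}$$

**Lemma 3.1.** *For every $z\in\mathbb R^V$ there is $z'$ with $z'=z$ outside $V_+$, with $|z'_u-z_u|\le\mathrm{osc}_u(z)$ on $V_+$, and with*
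$$(L-L_s)[z']\lesssim(L_s-L_{2s})[z]+\sum_u\Delta(u)\,\mathrm{osc}_u(z)^2 .$$

*Proof.* Call a pair of distinct points $\{u,v\}$ **short** if $d(u,v)\le\min(s_u,s_v)/8$. Let $A$ be a large constant. Call a short pair **crowded at $u$** if
$$|B(u,d(u,v))|\ge A\,d(u,v)\,s_u^{t-1}\Delta(u).$$
Give a short pair length $0$ if it is crowded at either endpoint, and length $d(u,v)/\min(s_u,s_v)$ otherwise. Let $q$ be the resulting shortest-path distance, with $q=\infty$ when no path of short pairs exists. We first show that the pairs of length $0$ cannot take us far.

*Claim 1. If $u\in V_+$ and $d(u,v)>s_u/4$, then $q(u,v)\ge1/10$.*

Follow a path from $u$ to $v$ until it first leaves $B(u,s_u/4)$. Each step starts at a point with $s\le5s_u/4$, so it has $d$-length at most $5s_u/32$. All points visited therefore lie in $B(u,s_u/2)$. Let $f=d(u,\cdot)$. The intervals between consecutive values of $f$ cover $[0,s_u/4]$.

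Consider a step of $d$-length $h$ that is crowded at an endpoint $x$. Its interval lies in $J=[f(x)-h,f(x)+h]$. The ball $B(x,h)$ lies in $B(u,s_u)$ and is mapped into $J$. By (4), $f$ maps at least an $\Omega(A|J|/s_u)$ fraction of $B(u,s_u)$ into $J$.

A minimal subfamily of the intervals $J$ with the same union covers each real number at most twice. So the union has length $O(s_u/A)$, which is at most $s_u/8$ for large $A$. The uncrowded steps thus have total $d$-length at least $s_u/8$. Their total length is at least $(s_u/8)/(5s_u/4)=1/10$, which proves the claim.

Now define
$$M_u(a)=\max\{z_v:q(u,v)\le a\},\qquad z'_u=20\int_0^{1/20}M_u(a)\,da .$$
Points outside $V_+$ belong to no short pair, so $z'=z$ there. For $u\in V_+$ and $a<1/10$, Claim 1 gives $z_u\le M_u(a)\le z_u+\mathrm{osc}_u(z)$. Hence $|z'_u-z_u|\le\mathrm{osc}_u(z)$.

*Claim 2. For a short pair, $|z'_u-z'_v|\le40\,q(u,v)\,(\mathrm{osc}_u(z)+\mathrm{osc}_v(z))$.*

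Let $\ell=q(u,v)$. If $\ell<1/20$, then $M_v(a)\le M_u(a+\ell)$ gives $z'_v-z'_u\le20\ell\,\mathrm{osc}_u(z)$, and the other direction is symmetric. If $\ell\ge1/20$, use $|z'_u-z'_v|\le2\,\mathrm{osc}_u(z)+\mathrm{osc}_v(z)$.

By Claim 2, the contribution of short pairs to $(L-L_s)[z']$ is at most a constant times
$$\sum_u\mathrm{osc}_u(z)^2\,s_u^{-2}\sum_v d(u,v)^{2-t},$$
where $v$ ranges over the short pairs that are not crowded at $u$. Order these points $v$ by distance from $u$, and let $n_u=As_u^t\Delta(u)$. The $p$th point satisfies $p\le|B(u,d(u,v))|<n_u\,d(u,v)/s_u\le n_u$. Therefore
$$s_u^{-2}\sum_vd(u,v)^{2-t}\le s_u^{-t}\sum_{1\le p\le n_u}(p/n_u)^{2-t}\le\frac{A\,\Delta(u)}{3-t}.$$
This is the step that needs $t<3$.

A pair that is not short has $s_u+s_v\le17d(u,v)$. For such a pair, $d(u,v)^{-t}-w(u,v)\lesssim\beta(u,v)$ by (3). These pairs contribute at most a constant times
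$$(L_s-L_{2s})[z']\le2(L_s-L_{2s})[z]+4\sum_u\Delta(u)(z'_u-z_u)^2 .$$
Adding the two contributions proves the lemma. ■

The oscillation of $z$ is in turn controlled by the equation that $z$ satisfies.

**Lemma 3.2.** *Let $\mu\ge0$ satisfy $\deg_{2s}(u)\ge\mu$ on $V_+$, and put $m_u=\deg_s(u)-\mu$. Let $z\in\mathbb R^V$ and $e=(L_s-\mu I)z$. The vector $z'$ of Lemma 3.1 satisfies*
$$(L-L_s)[z']+\sum_um_u(z'_u-z_u)^2\lesssim(L_s-L_{2s})[z]+\sum_u\frac{\mathrm{osc}_u(e)^2}{m_u}.$$

*Proof.* We have $m_u\ge\Delta(u)>0$, so it suffices to bound $\sum_um_u\,\mathrm{osc}_u(z)^2$ by the right side. For $u'\in B(u,s_u/2)$, subtracting the equations at $u$ and $u'$ gives
$$m_{u'}(z_{u'}-z_u)=e_{u'}-e_u-\sum_v\big(w(u',v)-w(u,v)\big)(z_u-z_v).$$
By (3) and (4), $m_u\le m_{u'}+O(\Delta(u'))\lesssim m_{u'}$. By (3) and Cauchy–Schwarz,
$$m_u^2\,\mathrm{osc}_u(z)^2\lesssim\mathrm{osc}_u(e)^2+\Delta(u)\sum_v\beta(u,v)(z_u-z_v)^2 .$$
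Divide by $m_u\ge\Delta(u)$ and sum over $u$. ■

The constant here does not deteriorate when $\mu$ approaches the degrees. This is what makes $\delta$ polynomial in $\epsilon$.

### 3.2 Terminals

*Proof of Theorem 1.2(a).* Let $\rho=d(\cdot,T)$ and fix $x\in\mathbb R^T$. By monotonicity it suffices to treat $s=\delta\rho$. Put $E(\delta)=\mathrm{Sc}(L_{\delta\rho},T)[x]$ and $g(\delta)=E(0)-E(\delta)\ge0$.

For $\delta\le1$, let $z$ attain $E(\delta)$. Then $L_sz$ vanishes on $V_+=V\setminus T$, and the balls $B(u,s_u/2)$ with $u\in V_+$ avoid $T$. So Lemma 3.2 applies with $\mu=0$ and no error term. Since $z'-z$ vanishes on $T$, it is orthogonal to $L_sz$. Hence, for a constant $C_0$,
$$g(\delta)\le L[z']-L_s[z]=L_s[z'-z]+(L-L_s)[z']\overset{(a)}{\le}C_0(L_s-L_{2s})[z]\overset{(b)}{\le}C_0\big(g(2\delta)-g(\delta)\big).$$
Step (a) uses Lemma 3.2 and $L_s[z'-z]\le2\sum_u\deg_s(u)(z'_u-z_u)^2$. Step (b) uses $L_{2s}[z]\ge E(2\delta)$.

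Thus $g(\delta)\le\frac{C_0}{C_0+1}\,g(2\delta)$. Iterating, and using $g\le E(0)$, gives $g(\delta)\le\delta^{\Omega(1)}E(0)$. ■

### 3.3 Low eigenvalues

Fix $\lambda>0$, and set $\mu=(1-\epsilon)\lambda$ and $\sigma=(\epsilon/6)\,r(\lambda)$. Let $W$ be the matrix with entries $w_\sigma(u,v)$, including the diagonal. For $0\le s\le\sigma$ define
$$A_s=L_s+W-\mu I=(L_s-L_\sigma)+\mathrm{diag}(\deg_\sigma-\mu).$$
Since $L_s-L_\sigma$ is a Laplacian, (2) gives
$$\|W\|\le P\lambda,\qquad \tfrac{\epsilon\lambda}{2}I\preceq A_s,\qquad L_s\preceq P A_s. \tag{5}$$
If $s>0$ everywhere, we also have $A_s\preceq2\,\mathrm{diag}(\deg_s-\mu)$. Finally, for $z=A_s^{-1}b$, completing the square gives
$$(A_s^{-1}-A_0^{-1})[b]=\min_x\big\{A_s[x-z]+(L-L_s)[x]\big\}. \tag{6}$$

**Lemma 3.3.** *There is a constant $\alpha\in(0,1]$ such that, whenever $\delta\le1$ and $s\le\delta\sigma$,*
$$(A_s^{-1}-A_0^{-1})[Wy]\le P\delta^\alpha\lambda\|y\|^2\qquad\text{for all }y.$$

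*Proof.* Let $\|y\|=1$ and $b=Wy$. By monotonicity it suffices to treat $s=\delta\sigma$ with $\delta$ a power of two. Call the left side $g(\delta)$. By (5), $g(1)\le P\lambda$.

Let $\delta\le1/2$ and $z=A_s^{-1}b$. Then $\|z\|\le P$, and $e=(L_s-\mu I)z$ equals $W(y-z)$. For $u'\in B(u,s_u/2)$, inequality (3) for the blur $\sigma$ gives $|W_{u'v}-W_{uv}|\lesssim\delta W_{uv}$. Thus $\mathrm{osc}_u(e)\lesssim\delta\,(W|y-z|)_u$. Since $m_u\ge\epsilon\lambda/2$,
$$\sum_u\mathrm{osc}_u(e)^2/m_u\le P\delta^2\lambda .$$
Lemma 3.2 applies because $\deg_{2s}\ge\deg_\sigma\ge\mu$. Taking $x=z'$ in (6) yields
$$g(\delta)\le C_1(L_s-L_{2s})[z]+P\delta^2\lambda,$$
where $C_1\ge1$ depends only on $t$. Moreover,
$$A_{2s}^{-1}[b]\ge2\langle b,z\rangle-A_{2s}[z]=A_s^{-1}[b]+(L_s-L_{2s})[z],$$
so $(L_s-L_{2s})[z]\le g(2\delta)-g(\delta)$.

With $\theta=C_1/(C_1+1)\in[1/2,1)$ we obtain $g(\delta)\le\theta g(2\delta)+P\delta^2\lambda$. This recurrence gives $g(2^{-j})\le P\theta^j\lambda$. ■

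For any $z$, define its **defect**
$$\mathcal D(z)=\min_x\big\{L_s[x-z]+(L-L_s)[x]\big\}=(L_s^+-L^+)[L_sz].$$
The second expression shows that $\sqrt{\mathcal D}$ is a seminorm.

**Lemma 3.4.** *If $\delta\le1$, $s\le\delta\sigma$ and $\|(L_s-\mu I)z\|\le\gamma\mu\|z\|$, then $\mathcal D(z)\le P(\gamma^2+\delta^\alpha)\mu\|z\|^2$.*

*Proof.* Let $z_1=A_s^{-1}Wz$. Then $A_s(z-z_1)=(L_s-\mu I)z$, so (5) gives $A_s[z-z_1]\le P\gamma^2\mu\|z\|^2$. By (6) and Lemma 3.3, some $x$ satisfies
$$A_s[x-z_1]+(L-L_s)[x]\le P\delta^\alpha\mu\|z\|^2 .$$
Use this $x$ in the definition of $\mathcal D(z)$, together with $L_s[x-z]\le P(A_s[x-z_1]+A_s[z_1-z])$. ■

*Proof of Theorem 1.2(b).* Let $s\le\delta\,r(\lambda)$ with $\delta\le\epsilon/6$, and keep $\mu=(1-\epsilon)\lambda$. Work on $\mathbf 1^\perp$. Let $\Pi$ project onto the eigenvectors of $L_s$ with eigenvalues in $(0,\mu]$.

*Claim. Every $z$ in the range of $\Pi$ has $\mathcal D(z)\le P\delta^{\alpha/2}L_s[z]$.*

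Put $p=2t/\alpha$ and $a_0=\lceil\delta^{-\alpha/2}\rceil$. For integers $a\ge a_0$, let $\mu_a=\mu\,(a_0/a)^p$. Write $z=\sum_az_a$, where $z_a$ is the component with eigenvalues in $(\mu_{a+1},\mu_a]$. Then
$$\|(L_s-\mu_aI)z_a\|\le(p/a)\,\mu_a\|z_a\|,\qquad\mu_a\|z_a\|^2\lesssim L_s[z_a].$$
Apply Lemma 3.4 with $\lambda(a_0/a)^p$ in place of $\lambda$. By (1), its hypothesis on $s$ holds with $(6\delta/\epsilon)(a_0/a)^{p/t}$ in place of $\delta$. Since $\delta^\alpha a_0^2\le4$, we get $\mathcal D(z_a)\le Pa^{-2}L_s[z_a]$. The triangle inequality and Cauchy–Schwarz give
$$\mathcal D(z)\le P\Big(\sum_{a\ge a_0}a^{-2}\Big)\sum_aL_s[z_a]\le P\delta^{\alpha/2}L_s[z],$$
which proves the claim.

Choose $\delta=\epsilon^{O(1)}$ so that the factor in the claim is at most $\epsilon^4$. Let $X=L^{-1}$, $Y=L_s^{-1}$ and $G=Y-X$. Then $0\preceq G\preceq Y$, and the claim says that $\Pi G\Pi\preceq\epsilon^4\,\Pi Y\Pi$. Define
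$$Y'=\Pi Y\Pi+(I-\Pi)X(I-\Pi).$$
On the range of $I-\Pi$, both $Y$ and $Y'$ are at most $1/\mu$. Hence $\max(Y',1/\mu)=\max(Y,1/\mu)$.

For a vector $b$, let $b_1=\Pi b$ and $b_2=b-b_1$. Cauchy–Schwarz for $G$ gives
$$|(Y'-X)[b]|=\big|G[b_1]+2\langle b_1,Gb_2\rangle\big|\le\epsilon^4Y[b_1]+2\epsilon^2\sqrt{Y[b_1]\,\|b_2\|^2/\mu}\le2\epsilon^2(Y'+I/\mu)[b].$$
By Lemma 2.2, $\max(X,1/\mu)\approx_{O(\epsilon)}\max(Y,1/\mu)$. Inverting gives $\min(L_s,\mu)\approx_{O(\epsilon)}\min(L,\mu)$. Replacing $\mu$ by $\lambda$ changes each side by a factor $1\pm O(\epsilon)$. ■

## 4 Sparsifying the bottom of the spectrum

To use Theorem 1.2 we need a small set of landmarks that comes within $P\,r_u(\lambda)$ of every point $u$. We first show that such a set exists when $L$ has few small eigenvalues.

### 4.1 Radii and the number of eigenvalues

**Lemma 4.1.** *There is $M=(1/\epsilon)^{O(1)}$ such that, for all $c\in V$ and $\lambda>0$, some unit vector $x$ supported on $B(c,Mr_c(\lambda))$ has $L[x]\le(1+\epsilon)\lambda$.*

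*Proof.* Write $f_v=d(c,v)$, $F(R)=F(c,R)$ and $n(R)=|B(c,R)|$. Let
$$G(R)=F(R/2)-F(R)\asymp\sum_v\frac{R}{(f_v+R)^{t+1}} .$$

*Claim. There is a constant $C_2$ such that, for every $R>0$, some $x\ne0$ supported on $B(c,R)$ has $L[x]\le(F(R)+C_2G(R))\|x\|^2$.*

Let $h$ be the first of $R,R/4,R/16,\dots$ with $n(h/4)\ge4^{-4}n(h)$. Then $n(4^{-j}R)\le4^{-4j}n(R)$ whenever $4^{-j}R\ge h$. Summing over these scales gives
$$\sum_{v\in B(c,R)}(f_v+h)^{-t}\lesssim n(R)R^{-t}\lesssim G(R). \tag{7}$$
Apply Lemma 3.1 to the constant blur $s=h/4$ and the indicator $z$ of $B(c,3h/8)$. The oscillation of $z$ vanishes unless $h/4<f_u\le h/2$. So $x=z'$ equals $1$ on $B(c,h/4)$, vanishes outside $B(c,h/2)$, and is bounded by $2$. In particular $\|x\|^2\gtrsim n(h)$.

For $u\in B(c,h/2)$ we have $D_s(u,v)\ge\max(f_v,h/2)$. Thus (3) and (7) give $\Delta(u)\lesssim G(R)$, and Lemma 3.1 gives $(L-L_s)[x]\lesssim n(h)G(R)$.

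By (7), pairs inside $B(c,R)$ contribute $O(n(h)G(R))$ to $L_s[x]$. The other pairs contribute at most
$$\|x\|^2\sum_{v:f_v>R}f_v^{-t}\le\|x\|^2\big(F(R)+O(G(R))\big).$$
This proves the claim.

Let $R_j=2^jr_c(\lambda)$ and $y_j=(1+\epsilon)\lambda-F(R_j)$. Then $y_0=\epsilon\lambda$, $y_j\le2\lambda$, and $G(R_j)=y_j-y_{j-1}$. The claim at $R_j$ gives the required vector unless $y_{j-1}<(1-1/C_2)y_j$. That inequality can hold for only $O(\log(1/\epsilon))$ consecutive values $j=1,2,\dots$ ■

**Lemma 4.2.** *For every $\lambda>0$ there is a set $C^*$ of at most $(2/\epsilon)N((1+2\epsilon)\lambda)$ points with the following property. Each $u\in V$ has a center $c\in C^*$ with $r_c(\lambda)\le r_u(\lambda)$ and $d(u,c)\le2Mr_u(\lambda)$.*

*Proof.* Scan the points by increasing radius. Keep $u$ if $B(u,Mr_u)$ is disjoint from the balls of the points already kept. The kept points have the stated property.

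Their vectors $x_c$ from Lemma 4.1 are orthonormal. With $\phi(y)=\max(0,(1+2\epsilon)\lambda-y)$,
$$\epsilon\lambda|C^*|\le\sum_c\phi(L)[x_c]\le\operatorname{tr}\phi(L)\le2\lambda\,N((1+2\epsilon)\lambda).\qquad ■$$

It follows that the radii determine the number of small eigenvalues in every metric, in the following approximate sense.

**Corollary 4.3.** *Let $K(\lambda)=\lambda^{-1}\sum_ur_u(\lambda)^{-t}$. Then*
$$N((1-\epsilon)\lambda)/P\le K(\lambda)\le P\,N((1+2\epsilon)\lambda).$$

*Proof.* If $u$ has center $c$, then $d(u,c)+r_c\le(2M+1)r_u$. The points with center $c$ therefore contribute at most $(2M+1)^tF(c,r_c)/\lambda\le P$ to $K(\lambda)$. Lemma 4.2 gives the upper bound.

For the lower bound, take $\sigma$ and $W$ from Section 3.3. By (2), $L\succeq L_\sigma\succeq(1-\epsilon/2)\lambda I-W$. So $W$ has at least $N((1-\epsilon)\lambda)$ eigenvalues above $\epsilon\lambda/2$. On the other hand, $\|W\|_F^2\le\sum_u\sigma_u^{-t}\deg_\sigma(u)\le P\lambda^2K(\lambda)$. ■

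### 4.2 Algorithm

The algorithm, given in Figure 1, maintains a set $C$ of landmarks. When a point joins $C$, we query its distances to all of $V$ and sort them.

Let $\rho_u=d(u,C)$. Let $\mathrm{rank}_u(v)\in\{1,\dots,n\}$ be the position of $v$ in the sorted list of the landmark nearest to $u$. A **rank sample** for $u$ is a point $v$ drawn with probability $1/(h_n\,\mathrm{rank}_u(v))$, where $h_n=\sum_{j\le n}1/j$.

```
capped-spectral-sparsifier(d, k, T, ε)
// M is from Lemma 4.1, δ is from Theorem 1.2, b = Θ(k log(n)/ε)

1. C ← T, U ← V
2. while |U| > b
   A. add b independent uniform samples from U to C
   B. for each u in U, estimate τ(u) = F(u, ρ(u)/(4M)) within 1 ± ε
      by rank sampling                    // τ(u) = ∞ if u is in C
   C. delete from U the ⌊|U|/2⌋ points with the largest estimates
3. add U to C, and let s = δρ/(4M)
4. return a (1 ± ε²)-spectral approximation of L_s, by rank sampling
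```

Figure 1: The algorithm for Theorem 1.1. It does not need to know $\lambda_k$.

### 4.3 Analysis

**Lemma 4.4.** *Let $\eta\in(0,1]$, and suppose that the sorted lists and nearest landmarks are known. With high probability:*

*(a) for $u\notin C$, one can estimate $F(u,\eta\rho_u)$ within $1\pm\epsilon$ in $\tilde O(\eta^{-t}/\epsilon^2)$ time and queries;*

*(b) one can compute a $(1\pm\epsilon)$-spectral approximation of $L_{\eta\rho}$ with $\tilde O(n\eta^{-t}/\epsilon^2)$ time, queries and edges.*

*Proof.* Fix $u,v$, and let $R=d(u,v)+\rho_u$. Every $y$ with $\mathrm{rank}_u(y)\le\mathrm{rank}_u(v)$ is within $R$ of the landmark nearest to $u$. Hence
$$d(u,y),\,d(y,v)\le2R,\qquad\rho_u,\rho_v,\rho_y\le R,\qquad d(u,v)+\eta\rho_u\ge\eta R .$$

(a) The term of $v$ in $F(u,\eta\rho_u)$ is at most $(3/\eta)^t$ times the term of each such $y$. So the term of a rank sample, divided by its probability, is an unbiased estimate that is at most $(3/\eta)^th_n$ times its mean. Apply a Chernoff bound.

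(b) Let $u\ne v$. The edge $\{u,v\}$ and the paths through the points $y$ give at least $\mathrm{rank}_u(v)/2$ edge-disjoint paths from $u$ to $v$. Each has at most two edges, of blurred weight at least $(4R)^{-t}$. The weight of $\{u,v\}$ times its effective resistance is therefore at most $4(4/\eta)^t/\mathrm{rank}_u(v)$.

In one trial, choose $u$ uniformly and draw a rank sample $v$, discarding loops. The probability of each edge can be computed from the ranks. Lemma 2.1 applies with $\Gamma=4(4/\eta)^tnh_n$. ■

**Lemma 4.5.** *With high probability, the final landmarks satisfy $\rho_u\le4Mr_u((1-4\epsilon)\lambda_k)$ for all $u$.*

*Proof.* Let $\lambda=\lambda_k/(1+2\epsilon)$. Lemma 4.2 gives at most $2k/\epsilon$ centers. Call $u$ **covered** if $\rho_u\le4Mr_u(\lambda)$, or equivalently if $\tau(u)\ge\lambda$.

Consider one iteration. Group the points of $U$ by center, and order each group by distance from its center. A point $u$ is covered once $u$ or an earlier point of its group is sampled.

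After $b_0=\lceil8k/\epsilon\rceil$ samples, the expected number of uncovered points in a group is at most $\sum_{p\ge1}e^{-pb_0/|U|}\le|U|/b_0$. Over all groups it is at most $|U|/4$. So with probability at least $1/2$, these samples cover at least half of $U$. Step 2A contains $\Theta(\log n)$ such batches, so at least half of $U$ is covered with high probability.

In that event, every deleted point has an estimate of at least $(1-\epsilon)\lambda$. Hence it has $\tau(u)\ge\frac{1-\epsilon}{1+\epsilon}\lambda\ge(1-4\epsilon)\lambda_k$, which is the claimed bound. Later landmarks only decrease $\rho_u$. Points that are never deleted become landmarks. ■

*Proof of Theorem 1.1.* There are $O(\log n)$ iterations and $O(k\log^2(n)/\epsilon)$ landmarks, each costing $\tilde O(n)$. By Lemma 4.4, all other work costs $\tilde O(nP)$, and $H$ has $\tilde O(nP)$ edges.

We have $L_H\approx_{\epsilon^2}L_s\preceq L$, which gives (i).

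By Lemma 4.5, $s\le\delta\,r((1-4\epsilon)\lambda_k)$. Theorem 1.2(b) then gives $\min(L_s,\lambda_k)\approx_{O(\epsilon)}\min(L,\lambda_k)$. Lemma 2.2 gives $\min(L_H,\lambda_k)\approx_{O(\epsilon)}\min(L_s,\lambda_k)$. Together these give (ii).

Since $T\subseteq C$, we have $s\le\delta\,d(\cdot,T)$. Theorem 1.2(a) and monotonicity of the Schur complement give (iii). ■

## 5 Counting eigenvalues

We write a smoothed eigenvalue count as a sum over the points, and then sample from that sum.

Fix $\lambda$, and let $\delta\le\epsilon/6$ be as in Theorem 1.2. Write $r=r(\lambda)$ and
$$\nu_u=\lambda r_u^t=\sum_v\Big(\frac{r_u}{d(u,v)+r_u}\Big)^t\in[1,n].$$
Let $s_u$ be $\delta$ times the largest number of the form $2^j\lambda^{-1/t}$, $j\ge0$, that is at most $r_u$. Then $\delta r_u/2\le s_u\le\delta r_u$, and $s_u$ can be computed from the $n$ distances at $u$. With $\Lambda=2(2/\delta)^t\lambda$, inequality (2) gives
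$$(1-\epsilon/2)\lambda\le\deg_s(u)\le F(u,s_u)\le\Lambda/2 .$$
In particular, the spectrum of $L_s$ lies in $[0,\Lambda]$.

Let $\phi$ equal $1$ up to $(1-2\epsilon)\lambda$, equal $0$ from $(1-\epsilon)\lambda$ on, and be linear in between. Put $Z=\operatorname{tr}\phi(L_s)$. By $L_s\preceq L$ and Theorem 1.2(b),
$$N((1-2\epsilon)\lambda)\le Z\le N(\lambda). \tag{8}$$

**Lemma 5.1.** *For every $u$ we have $0\le\phi(L_s)_{uu}\le P/\nu_u$. For $\zeta\in(0,1)$, this entry can be estimated within $\zeta/\nu_u$, with high probability, in $2^{\mathrm{poly}(1/(\epsilon\zeta))}\tilde O(n)$ time and queries.*

*Proof.* Let $w_u$ be the vector $(w_s(u,v))_{v\in V}$. Its entries are at most $s_u^{-t}\le P\lambda/\nu_u$, so $\|w_u\|^2\le P\lambda^2/\nu_u$. An eigenvector $z$ of $L_s$ with eigenvalue $x$ satisfies $(\deg_s(u)-x)z_u=\langle w_u,z\rangle$. Therefore
$$\phi(L_s)_{uu}=\psi(L_s)[w_u],\qquad\psi(x)=\frac{\phi(x)}{(\deg_s(u)-x)^2},$$
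where $\psi=0$ wherever $\phi=0$. Elsewhere $\deg_s(u)-x\ge\epsilon\lambda/2$. So $\psi$ is at most $P/\lambda^2$ and is $P/\lambda^3$-Lipschitz. This proves the first assertion.

A **move** from $v$ draws $y$ with probability $\pi_v(y)=(d(v,y)+s_v)^{-t}/F(v,s_v)$. Its **weight** is $\omega=w_s(v,y)/\pi_v(y)\le\Lambda/2$. A move costs $\tilde O(n)$.

The mean weight of a move from $u$ is $\deg_s(u)$. So $\mathrm{poly}(1/(\epsilon\zeta))\log n$ moves estimate the degree well enough to determine $\psi$ within $\zeta/(P\lambda^2)$. Replace the resulting function by its Bernstein polynomial on $[0,\Lambda]$, of degree $p_0=\mathrm{poly}(1/(\epsilon\zeta))$, which achieves the same accuracy. As a polynomial in $x/\Lambda$, its coefficients have absolute sum at most $3^{p_0}P/\lambda^2$.

It remains to estimate $(L_s/\Lambda)^p[w_u]$ for $p\le p_0$. Make a move from $u$, go to its endpoint, and start a product with its weight. Then repeat the following $p$ times.

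1. Draw a move from the current point, and multiply the product by $2\omega/\Lambda\le1$.
2. With probability $1/2$, stay. Otherwise go to the endpoint of the move and negate the product.

Finally multiply by $w_s(u,v)$, where $v$ is the last point. Since $(L_sx)_v=\mathrm E[\omega\,(x_v-x_y)]$, the result is unbiased. Its absolute value is at most $P\lambda^2/\nu_u$. By Hoeffding's inequality, $2^{\mathrm{poly}(1/(\epsilon\zeta))}\log n$ walks suffice. ■

*Proof of Theorem 1.3.* We first define a cheap substitute $\hat\nu_u$ for $\nu_u$. Try the powers of two $\nu\le n$ in decreasing order. For $R=(\nu/\lambda)^{1/t}$, the quantity $R^tF(u,R)$ is a sum of $n$ terms in $[0,1]$. With $O(n\log(n)/(\nu\epsilon^2))$ uniform samples we can, with high probability, accept if it is at least $(1+\epsilon)\nu$ and reject if it is below $\nu$. Let $\hat\nu_u$ be the first accepted value, or $1$ if there is none.

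Computing $\hat\nu_u$ costs $\tilde O(n/(\hat\nu_u\epsilon^2))$. We compute it only on demand and then store it, so it may be regarded as fixed in advance. With high probability, for all $u$,
$$\tfrac12\lambda\,r_u((1+\epsilon)\lambda)^t\le\hat\nu_u\le\nu_u .$$
Let $\hat K=\sum_u1/\hat\nu_u$. Corollary 4.3 then gives $\hat K\le P\,N((1+4\epsilon)\lambda)$.

In one trial, choose $u$ uniformly and keep it with probability $1/\hat\nu_u$. A trial has expected cost $\tilde O(\hat K/\epsilon^2)$ and keeps a point with probability $\hat K/n$. By Wald's identity, each kept point costs $\tilde O(n/\epsilon^2)$ in expectation.

Run trials until $P\log(n)/\zeta^2$ points are kept. With high probability, the number of trials determines $\hat K$ within $1\pm\zeta$. The kept points are independent, and for each of them $\hat\nu_u\,\phi(L_s)_{uu}$ lies in $[0,P]$ and has mean $Z/\hat K$. Lemma 5.1 and Hoeffding's inequality estimate this mean within $2\zeta$.

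Multiplying the two estimates gives $Z$ within $P\zeta\hat K$. Add an upper bound on this error, computed from the estimate of $\hat K$. The result satisfies $Z\le\tilde N\le Z+P\zeta\hat K$. For a small enough $\zeta=\epsilon^{O(1)}$, inequality (8) gives
$$N((1-2\epsilon)\lambda)\le\tilde N\le(1+\epsilon)N((1+4\epsilon)\lambda).\qquad ■$$

To obtain the whole spectrum, let $e$ be the largest distance from one fixed point. All nonzero eigenvalues lie between $\lambda_0=n(2e)^{-t}$ and $(2\Phi)^t\lambda_0$. Try the thresholds $(1+\epsilon)^i\lambda_0$ until $\tilde N\ge n$, taking medians of repeated runs to control the total failure probability. For index $j$, report the first threshold with $\tilde N\ge j$. Theorem 1.3, applied at that threshold and at the one before it, gives the bounds stated in Section 1.3.2.

## 6 Lower bounds

Both constructions give points labels in $\{1,\dots,q\}$, with $q$ even. There are $m$ **clients**, whose labels are independent and uniform. All other labels are fixed and known. The distance from a client to another point is $1$ unless they have the same label. Distances that do not involve a given client do not depend on its label.

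**Lemma 6.1.** *Suppose an algorithm makes at most $Q$ queries and guesses the parity of every client's label. The expected fraction of correct guesses is at most $0.55+40Q/(mq)$.*

*Proof.* Fix a client $u$, the other labels, and the algorithm's coins. Consider a fictitious run in which every query between $u$ and another point is answered $1$. Its guess for $u$ is correct with probability $1/2$.

The first $\lfloor q/20\rfloor$ queries at $u$ in this run meet a point with the label of $u$ with probability at most $1/20$. If they do not, then the real run either makes more than $q/20$ queries at $u$ or coincides with the fictitious run. A uniformly random client is involved in at most $2Q/m$ queries in expectation. Markov's inequality finishes the proof. ■

*Proof of Theorem 1.4(a).* Let $q$ be the largest even integer at most $\min(k-1,n/2)$. Take one fixed point for each label, and let the other $m\ge n/2$ points be clients. Put distinct points with equal labels at a small distance $\xi$, and all other pairs at distance $1$.

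Let $E$ be the $q$-dimensional space of vectors that are constant on each label class. It is invariant under $L$. The eigenvalues of $L$ are at most $n$ on $E$ and at least $\xi^{-t}$ on $E^\perp$. Since $k>q$, we have $\lambda_k\ge\xi^{-t}$.

Suppose that (ii) holds with $\epsilon=1/2$. Every unit vector $z$ in the span of the first $q$ eigenvectors of $L_H$ has $\min(L,\lambda_k)[z]\le3n$. Its squared distance from $E$ is thus at most $3n\xi^t$. For small enough $\xi$, this span determines $E$, and hence all the labels. Lemma 6.1 gives $Q=\Omega(mq)=\Omega(nk)$. ■

*Proof of Theorem 1.4(b).* Let $\ell=\lceil(12n)^{1/(t-2)}\rceil$, which is $o(n)$ because $t>3$. Let $q$ be the largest even integer at most $n/(2\ell)$. Build a forest with two hubs as follows.

- For each label, attach a path of $\ell$ fixed points with that label to a hub. Even labels use one hub and odd labels use the other.
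- The remaining $m=(1/2+o(1))n$ points are clients. Attach each as a leaf to the far end of the path with its label.

Give every edge length $1/\ell$, and let $d$ be the minimum of $1$ and the distance in the forest. This is a metric of the required form. With probability $1-o(1)$, every label has $(1+o(1))\ell$ clients. Assume this from now on.

We have $L=(nI-\mathbf 1\mathbf 1^\top)+L'$, where $L'$ is the Laplacian with weights $d^{-t}-1\ge0$. These weights vanish between the two trees and equal $\ell^t-1$ on forest edges. Hence $\lambda_2=n$. It has a unit eigenvector $\chi$ that is constant on each tree, with values $\pm(1+o(1))/\sqrt n$.

Let $z$ have sum zero on each tree. A path together with its clients has at most $3\ell$ points, each within $\ell+1$ edges of its hub. By Cauchy–Schwarz,
$$\|z\|^2\le\sum_v(z_v-z_{\mathrm{hub}(v)})^2\le3\ell(\ell+1)\sum_{\text{forest edges }uv}(z_u-z_v)^2\le\frac{3\ell(\ell+1)}{\ell^t-1}L'[z]\le\frac{L'[z]}{n}.$$
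So $\lambda_3\ge2n=2\lambda_2$.

A vector within $1/10$ of $\chi$ has the wrong sign on at most $(1+o(1))n/100$ points, and the same holds for $-\chi$. A majority vote over the fixed points tells the two cases apart. The signs then give the correct parity for at least $97\%$ of the clients.

An algorithm with success probability $2/3$ therefore guesses an expected fraction above $0.6$ correctly. Lemma 6.1 gives $Q=\Omega(mq)=\Omega(n^{2-1/(t-2)})$. ■

## References

[1] J. Alman, T. Chu, A. Schild, and Z. Song. "Algorithms and Hardness for Linear Algebra on Geometric Graphs". In: *FOCS*. 2020.

[2] A. Backurs, M. Charikar, P. Indyk, and P. Siminelakis. "Efficient Density Evaluation for Smooth Kernels". In: *FOCS*. 2018.

[3] M. Bădoiu, A. Czumaj, P. Indyk, and C. Sohler. "Facility Location in Sublinear Time". In: *ICALP*. 2005.

[4] A. Bakshi, P. Indyk, P. Kacham, S. Silwal, and S. Zhou. "Sub-quadratic Algorithms for Kernel Matrices via Kernel Density Estimation". In: *ICLR*. 2023. arXiv:2212.00642.

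[5] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[6] D. Cohen-Steiner, W. Kong, C. Sohler, and G. Valiant. "Approximating the Spectrum of a Graph". In: *KDD*. 2018. arXiv:1712.01725.

[7] A. Czumaj and C. Sohler. "Estimating the Weight of Metric Minimum Spanning Trees in Sublinear Time". In: *SIAM J. Comput.* 39 (2009).

[8] V. Divol. "Spectral stability of empirical metric-measure Laplacians". 2026. arXiv:2608.23150.

[9] C. Fowlkes, S. Belongie, F. Chung, and J. Malik. "Spectral Grouping Using the Nyström Method". In: *IEEE Trans. Pattern Anal. Mach. Intell.* 26 (2004).

[10] P. Indyk. "Sublinear Time Algorithms for Metric Space Problems". In: *STOC*. 1999.

[11] N. Korevaar. "Upper bounds for eigenvalues of conformal metrics". In: *J. Differential Geom.* 37 (1993).

[12] B. Ya. Levin. *Lectures on Entire Functions*. American Mathematical Society, 1996.

[13] U. von Luxburg, M. Belkin, and O. Bousquet. "Consistency of spectral clustering". In: *Ann. Statist.* 36 (2008).

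[14] R. R. Mettu and C. G. Plaxton. "The Online Median Problem". In: *SIAM J. Comput.* 32 (2003).

[15] R. R. Mettu and C. G. Plaxton. "Optimal Time Bounds for Approximate Clustering". In: *Machine Learning* 56 (2004).

[16] K. Quanrud. "Spectral Sparsification of Metrics and Kernels". In: *SODA*. 2021.

[17] M. Reed and B. Simon. *Methods of Modern Mathematical Physics IV: Analysis of Operators*. Academic Press, 1978.

[18] D. A. Spielman and N. Srivastava. "Graph Sparsification by Effective Resistances". In: *SIAM J. Comput.* 40 (2011).

[19] K.-O. Widman. "Hölder continuity of solutions of elliptic systems". In: *Manuscripta Math.* 5 (1971).
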